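\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\s}{{\mathfrak l}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Price of Fixed Rates in Wireless Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless link with rate control can speed up whenever its neighbors are silent.
\emph{How much capacity is lost if each link must instead commit to one rate, or to $q$ rates, chosen optimally for the given network and demands?}
We answer this up to constant factors for fractional scheduling in the noise-free physical model, with power control, capped Shannon rates and signal-to-interference thresholds of at least 1.
In the plane, with path loss exponent above 2, the worst-case loss is
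$\Theta(1+\frac1q\log\log\min\{n,\Delta'\})$, where $n$ is the number of links and $\Delta'$ is the combined diversity of lengths and rates.

Rate control thus gives an unbounded gain even when channels and traffic are static, and it does so already for unit-length links on a line.
On the other hand, a doubly logarithmic number of rates per link retains a constant fraction of the capacity, where the known reductions use a logarithmic number.
We also show that for arbitrary, non-geometric gains the logarithmic number is necessary.
\end{abstract}

\section{Introduction}

The rate at which a wireless link can transmit depends on which other links are active.
A scheduler can exploit this by changing the rate from slot to slot.
It can also fix a rate for each link in advance, which turns reception into a yes-or-no condition and makes the tools of graph algorithms available.
Most of the theory of wireless scheduling concerns the second setting.

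The framework of Halld\'orsson and Tonoyan~\cite{HT17} covers both.
It treats fixed rates by conflict graphs, and reduces rate control to fixed rates by replacing each link with copies, one for each power-of-two rate.
With $n$ links and rates between $1$ and $R$, it uses $O(\log\min\{n,R\})$ copies per link.
The approximation ratio stated there for fractional scheduling with rate control is $O(\log\log\Delta')$, where $\Delta'$ is $R$ times the ratio of the longest to the shortest link length.

We ask how far this reduction can be improved.
If gains and demands are static and known, one might expect that a single well-chosen rate per link loses only a constant factor.
Rate control would then be a matter of configuring the network once.
We show that this is false, and find the exact order of the tradeoff between the number of rates and the loss.

We keep the assumptions of~\cite{HT17}: there is no ambient noise, powers are unrestricted, and reception requires a signal-to-interference ratio (SIR) of at least 1.
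We take the rate to be the Shannon rate $\log(1+SIR)$, capped at $R$, and make no claim about other utility functions.
Demands are arbitrary, and the rates of a link may be chosen with knowledge of all of them.

\subparagraph*{Our Results}
The \emph{price of $q$ rates} is the worst-case ratio between the length of the shortest schedule in which each link uses at most $q$ rates and that of the shortest unrestricted schedule.
\begin{itemize}
\item The price is $\Omega(1+\frac1q\log\log\min\{n,R\})$, even for unit-length links on a line, where $\Delta'=R$ (Thm.~\ref{T:lower}).
Hence no method that gives each link a constant number of rates can achieve a ratio of $o(\log\log\Delta')$, whatever its running time and whether or not it uses conflict graphs.
\item The price is $O(1+\frac1q\log\log n)$ in every metric space. It is also $O(1+\frac1q\log\log\Delta')$ when the path loss exponent exceeds the doubling dimension (Thm.~\ref{T:upper}).
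In the plane, $\Theta(\log\log\min\{n,\Delta'\})$ rates per link are therefore necessary and sufficient for constant loss.
\item For arbitrary gain matrices the price is $\Theta(1+\frac1q\log\min\{n,R\})$ (Thm.~\ref{T:gains}). The exponential saving is thus due to geometry.
\end{itemize}

\subparagraph*{Related work}
Kesselheim~\cite{K12} gave an $O(\log n)$-approximation for single-slot capacity with flexible rates, by trying logarithmically many rate levels.
The reduction of~\cite{HT17}, retained in the extended version~\cite{HT18}, keeps all these levels at once.
Such bucketing bounds the price of $q$ rates by $O(1+\frac1q\log\min\{n,R\})$.
We know of no better earlier upper bound, and of no earlier super-constant lower bound.
The benefit of variable rates was studied numerically by Toumpis and Goldsmith~\cite{TG03}, and the complexity of minimum-length scheduling with general rate functions by Angelakis et al.~\cite{AEHY}.

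Known lower bounds of a similar form restrict the interference model or the powers.
They concern conflict graph formulations~\cite{HT15a,HT17,HT18} and oblivious power assignments~\cite{HT15b}.
Our lower bound allows exact SIR constraints and arbitrary powers in every slot.

Several ideas are borrowed.
Our first construction lays out in space all branches of an adaptive adversary, in the spirit of lower bounds for online assignment~\cite{ANR95} and machine minimization~\cite{CN06}.
The use of effective lengths and of a product of two distances to define conflicts follows~\cite{K12,HT17}.
That sums of interference behave like maxima at high rates is familiar from information theory~\cite{GNAJ15}.
The function $\varphi$ in Sec.~\ref{S:upper} is suggested by the hyperbolic cone over a metric space~\cite{BS00}.
We use a feasibility condition of Kesselheim~\cite{K12} and a rounding theorem of Harris and Srinivasan~\cite{HS19} as black boxes.

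\subparagraph*{Paper Organization}
Sec.~\ref{S:method} outlines the arguments and Sec.~\ref{S:model} gives the definitions.
The lower bound is in Sec.~\ref{S:lower} and the matching upper bound in Sec.~\ref{S:upper}; they are independent of each other.
Sec.~\ref{S:gains} treats arbitrary gains. One packing argument is placed in the appendix.

\section{Proof Method}\label{S:method}

\textbf{Gain.}
Suppose a link has $J$ groups of neighbors at increasing distances, and can double its rate each time one more group falls silent.
It can send a $1/J$ share of its data at each of $J$ rates.
A given group is then silenced only while the higher rates are used, and those times form a geometric series.
If the link sends everything at one rate, some group is silenced about $J$ times longer.
We make each group a smaller instance of the same kind, so that these delays add up along a chain of links.

\textbf{Rounding.}
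For the upper bound we start from an unrestricted schedule.
A rate is hard to handle if it is very low, or if the link would need a noticeable part of the schedule to send all its data at that rate.
Each link has only a doubly logarithmic number of useful rates of these kinds, and we keep the best $q$.
For the other rates, giving up a constant factor in rate makes interference a pairwise relation.
A random choice of one such rate per link then preserves the congestion up to a constant factor.

\section{Model}\label{S:model}

An instance has at most $n$ links, where $n\ge4$, and a \emph{peak rate} $R\ge1$.
Link $i$ has a \emph{demand} $w_i>0$, a sender $s_i$ and a receiver $r_i$, located in a metric space with distance $d$.
We write $d_{ij}=d(s_i,r_j)$ and $l_i=d_{ii}>0$.
Let $\Lambda=\max_{i,j}l_i/l_j$ and $\Delta'=R\Lambda$.
The path loss exponent $\alpha>2$ is a constant, and logarithms are base 2.

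A \emph{slot} is a set $S$ of active links, with a rate $\rho_i\in[1,R]$ for each, such that some positive powers $P(i)$ satisfy
\begin{equation}\label{E:sir}
\frac{P(i)/l_i^\alpha}{\sum_{j\in S\setminus\{i\}}P(j)/d_{ji}^\alpha}\ \ge\ \beta_i:=2^{\rho_i}-1\qquad\text{for all } i\in S .
\end{equation}
A link on its own can use rate $R$.
Removing links or lowering rates preserves~(\ref{E:sir}).
By multiplying the constraints of two links $i,j$ in the same slot, we get
\begin{equation}\label{E:pair}
\beta_i\beta_j\le\left(\frac{d_{ij}d_{ji}}{l_il_j}\right)^\alpha .
\end{equation}

\textbf{Schedules.}
A \emph{schedule} is a finite list of slots with real durations, whose sum is its \emph{length}.
In a slot of duration $t$, an active link $i$ sends $t\rho_i$ units of data, and in total it must send at least $w_i$.
In a \emph{$q$-rate schedule}, each link uses at most $q$ distinct rates.
Different links may use different rates, and powers may change between slots.
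Let $\OPT$ be the infimum of the lengths of all schedules, and $\OPT_q$ that of the $q$-rate schedules.

\textbf{Metrics.}
A metric is \emph{fading} if there are constants $C_0$ and $m<\alpha$ such that, for all $b\ge1$ and $\sigma>0$, a ball of radius $b\sigma$ contains at most $C_0b^m$ points at pairwise distance at least $\sigma$.
The line and the plane are fading.
Hidden constants depend only on $\alpha$ and, for fading metrics, on $m$ and $C_0$.

\section{Lower Bound for Fixed Rates}\label{S:lower}

\begin{theorem}\label{T:lower}
Let $J\ge1$ be an integer and let $R\ge2^{4^J}$.
There is an instance with peak rate $R$ and at most $2^{8^J}$ unit-length links on the line such that $\OPT\le2$, while $\OPT_q\ge J/(16\alpha q)$ for every $q\ge1$.
The bound on $\OPT$ is achieved with uniform power.
\end{theorem}

Taking the largest $J$ that $n$ and $R$ allow, and using $\OPT_q\ge\OPT$, gives the bound $\Omega(1+\frac1q\log\log\min\{n,R\})$.

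A link at \emph{position} $x$ has its sender at $x$ and its receiver at $x+1$.
In this section, the distance between two links means the distance between their positions. It will always be at least 1.
The rate of a link is then governed by its nearest active neighbor.

\begin{lemma}\label{L:nearest}
(a) Under uniform power, a link can use rate $\rho\in[1,R]$ if all other active links are at distance at least $2^{\rho+1}$ from it.
(b) Under any powers, a link has rate at most $2\alpha\log Y$ if another active link is within distance $Y$.
\end{lemma}
\begin{proof}
(a) With unit powers and $Y=2^{\rho+1}$, the interference is at most
$2\sum_{t\ge0}(Y-1+t)^{-2}\le2/(Y-2)=1/(2^\rho-1)$.
(b) For the two links $i,j$ we have $d_{ij}d_{ji}\le Y^2-1$.
As $\beta_j\ge1$, inequality~(\ref{E:pair}) gives $2^{\rho_i}-1\le(Y^2-1)^\alpha\le Y^{2\alpha}-1$.
\end{proof}

\subparagraph*{The Construction}
Let $K=2^{4^J}$. For $a>0$ and $j=0,\dots,J$, put $X_j=X_j(a)=4^{2^ja}$, so that $X_{j+1}=X_j^2$.
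We define a \emph{block} $B(a,\tau)$, with \emph{base rate} $a$ and \emph{start time} $\tau$, recursively.
If $\tau\ge1$, the block is empty.
Otherwise it consists of $K$ copies of a \emph{gadget}, shifted by $0,X_J,\dots,(K-1)X_J$. The gadget contains:
\begin{itemize}
\item a link at position $0$, its \emph{head}, with demand $Ja$;
\item for each $j=0,\dots,J-1$, its \emph{$j$-th child}, which is the block $B(a/2^{J+1},\,\tau+2^{-j})$ shifted by $X_j$.
\end{itemize}
The instance is $B(R/2^J,0)$.

A block at recursion depth $h$ has $\tau\ge h2^{1-J}$, so it is non-empty only if $h+1\le2^{J-1}$.
Using $J+1\le2^J$, its base rate then satisfies
\begin{equation}\label{E:base}
a\ \ge\ R/2^{(h+1)(J+1)}\ \ge\ R/\sqrt K\ \ge\ \sqrt K\ \ge\ \log K\ \ge\ 4 .
\end{equation}
In particular, $X_0(a)\ge K\ge16$.
Every link is a head, and there are at most $K(JK)^h$ heads at depth $h$.
The number of links is thus at most $(2JK)^{2^{J-1}}\le K^{2^J}=2^{8^J}$.

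\begin{lemma}\label{L:layout}
Consider a non-empty block with base rate $a$.
(a) Its diameter is at most $X_J^2$.
(b) In each of its gadgets, the links of the $j$-th child are at distance between $X_j$ and $2X_j$ from the head.
(c) Each of its gadgets is at distance at least $X_J/2$ from all other links of the instance.
\end{lemma}
\begin{proof}
Note that $X_J(a/2^{J+1})^2=X_0(a)$.
We show, from the bottom up, that the block lies in $[0,X_J^2]$ before it is shifted.
By induction, the $j$-th child lies in $[X_j,X_j+X_0]\subseteq[X_j,2X_j]$.
So the gadget lies in $[0,2X_{J-1}]\subseteq[0,X_J/2]$, and the block in $[0,KX_J]\subseteq[0,X_J^2]$.
This proves (a) and (b).

We prove (c) from the top down. Gadgets of the same block are at least $X_J/2$ apart.
Suppose the block is a child of a gadget with base rate $a'=2^{J+1}a$.
By (b), it is at distance at least $X_0(a')$ from the head and the other children of that gadget.
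By induction, it is at distance at least $X_J(a')/2\ge X_0(a')$ from all links outside that gadget.
Finally, $X_0(a')=X_J(a)^2$.
\end{proof}

\subparagraph*{A Short Schedule with Rate Control}
Each head of a block $B(a,\tau)$ has $J$ phases.
In phase $j=1,\dots,J$, it transmits with unit power at rate $2^ja\le R$ during the time interval $[\tau+2^{-j},\tau+2^{1-j})$.
It sends $a$ units per phase, which meets its demand, and it finishes by time $\tau+1<2$.

No link of a block is active before the start time of the block.
For $j'<j$, the $j'$-th child has start time at least $\tau+2^{1-j}$, so it is silent throughout phase $j$.
Let $\rho=2^ja$.
By Lemma~\ref{L:layout}, all other links active in phase $j$ are at distance at least $X_j/2=2^{2\rho-1}\ge2^{\rho+1}$ from the head.
The schedule is thus valid by Lemma~\ref{L:nearest}(a), and $\OPT\le2$.

\subparagraph*{Schedules with Few Rates}
It remains to bound $\OPT_q$.

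\begin{proof}[Proof of Theorem~\ref{T:lower}]
Fix a $q$-rate schedule and let $c=J/(16\alpha q)$.
Each link has a \emph{main rate}, at which it sends at least a $1/q$ fraction of its demand.
Call a block \emph{busy} when at least one of its links is active.
We show, from the bottom up, that every block $B(a,\tau)$ of the instance is busy for time at least $c(1-\tau)$.
The case $\tau=0$ gives the theorem.

For an empty block, $c(1-\tau)\le0$. For a non-empty block, one of three cases holds.

\emph{Case 1: some head has main rate at most $8\alpha a$.}
This head is active for time at least $Ja/(8\alpha aq)\ge c$.

\emph{Case 2: all $K$ heads have main rate above $8\alpha2^Ja=2\alpha\log X_J^2$.}
By Lemmas~\ref{L:nearest}(b) and~\ref{L:layout}(a), a head using its main rate is the only active link of the block.
Each head does so for time at least $Ja/(qR)$.
By~(\ref{E:base}), the block is busy for time at least $KJa/(qR)\ge J/q\ge c$.

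\emph{Case 3: some head has a main rate $\rho$ with $8\alpha2^ja<\rho\le16\alpha2^ja$, where $0\le j<J$.}
It uses this rate for time at least $Ja/(q\rho)\ge c2^{-j}$.
Its $j$-th child is within distance $2X_j\le X_j^2$, and $\rho>2\alpha\log X_j^2$, so that child is silent during this time.
By induction, the child is busy for a further time of at least $c(1-\tau-2^{-j})$.
The total is at least $c(1-\tau)$.
\end{proof}

\section{Approximating Rate Control with Few Rates}\label{S:upper}

Let $H=4+R+\log\Lambda$. Since $H=O(\Delta')$, the following theorem matches Thm.~\ref{T:lower} in terms of both $n$ and $\Delta'$.

\begin{theorem}\label{T:upper}
For every instance and every $q\ge1$, the ratio $\OPT_q/\OPT$ is
(a) $O(1+\frac1q\log\log n)$ in any metric, and
(b) $O(1+\frac1q\log\log H)$ in a fading metric.
\end{theorem}

We prove the two parts together.
Put $M=C\log n$ in case (a) and $M=C\log^2H$ in case (b), where $C$ is a large enough constant.
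We convert an arbitrary schedule into a $q$-rate schedule that is longer by a factor of $O(1+\frac1q\log M)$.

\subparagraph*{Coarse and Fine Links}
Scale time and demands so that the given schedule has length 1, and round all its rates down to powers of two.
Each link still sends half its demand.
At the cost of a factor of 2, we redefine $w_i$ as the amount that link $i$ now sends.

An \emph{option} is a pair $o=(i,\rho)$ such that link $i$ uses rate $\rho$ for a time $y_o>0$.
Its \emph{load} $p_o=w_i/\rho$ is the time needed to send the whole demand at that rate.
Its \emph{share} is $y_o/p_o$. The shares of each link sum to 1.
The options of a link with load above 2 have total share at most $1/2$, and we discard them.

A remaining option is \emph{fine} if $\rho\ge M$ and $p_o\le1/M$, and \emph{coarse} otherwise.
A link has at most $2\log M+3$ coarse options.
Call a link \emph{coarse} if these have total share at least $1/4$, and \emph{fine} otherwise.

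For each coarse link, keep the (at most) $q$ coarse options of largest share.
Their total share is at least $\frac14\min\{1,q/(2\log M+3)\}$.
The given schedule, restricted to these options and stretched by a factor of $O(1+\frac1q\log M)$, serves all coarse links.

We will serve the fine links in time $O(1)$, with a single rate each.
From now on, ``option'' means a fine option of a fine link.
These have total share at least $1/4$ for each such link.
Normalizing the shares gives a probability distribution $(\pi_o)$ on the options of each link, with
\begin{equation}\label{E:mean}
\pi_op_o\le4y_o .
\end{equation}

\subparagraph*{The Conflict Graph}
For a rate $\rho\ge M$, define $A_\rho$ by $A_\rho^{9\alpha}=2^\rho-1$. As $C$ is large, $A_\rho\ge12$.
Give the option $o=(i,\rho)$ the \emph{effective length} $\s_o=A_\rho l_i$.
All effective lengths are within a factor of $2^H$ of each other.
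Options $o,o'$ of distinct links $i,j$ are \emph{adjacent} if $d_{ij}d_{ji}<\s_o\s_{o'}$.
Let $N(o)$ be the set of options $o'$ adjacent to $o$ with $\s_{o'}\ge\s_o$.

Independent sets of this graph become slots after a constant-factor reduction in rate.
Let $\theta=1/2$ in case (a) and $\theta=\min\{1/2,1-m/\alpha\}$ in case (b).
The following lemma is proved in Appendix~\ref{A:feasible}.

\begin{lemma}\label{L:feasible}
Pairwise non-adjacent options of distinct links form a slot when each rate $\rho$ is replaced with $\theta\rho/9$.
\end{lemma}

\subparagraph*{Cliques in the Given Schedule}
For a point $v$, a scale $\sigma>0$ and a link $j$, let
\[
\varphi_j(v,\sigma)=\frac{(\sigma+d(v,s_j))(\sigma+d(v,r_j))}{\sigma l_j}.
\]
We say that the option $(j,\rho)$ \emph{covers} $(v,\sigma)$ if $\varphi_j(v,\sigma)\le A_\rho^9$.

\begin{lemma}\label{L:clique}
The sum of $y_o$ over the options $o$ that cover a given pair $(v,\sigma)$ is at most 1.
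\end{lemma}
\begin{proof}
For any links $j,k$,
\[
d_{jk}\le d(v,s_j)+d(v,r_k)<(\sigma+d(v,s_j))(\sigma+d(v,r_k))/\sigma .
\]
Multiplying by the same bound for $d_{kj}$ gives $d_{jk}d_{kj}/(l_jl_k)<\varphi_j(v,\sigma)\varphi_k(v,\sigma)$.
Two covering options of distinct links therefore violate~(\ref{E:pair}).
So at most one covering option is in use at any time of the given schedule, which has length 1.
\end{proof}

\begin{lemma}\label{L:neighbors}
Let $o$ be an option of link $i$ and let $o'=(j,\rho)\in N(o)$.
Then $\varphi_j(s_i,\s_o)\le A_\rho^2$. In particular, $o'$ covers $(s_i,\s_o)$.
\end{lemma}
\begin{proof}
The smaller of $d_{ij},d_{ji}$ is at most $\s_{o'}$, and the two differ by at most $l_i+l_j$.
So both are at most $3\s_{o'}$.
Since $d(s_i,s_j)\le\s_o+d_{ji}$, the numerator of $\varphi_j(s_i,\s_o)$ is at most
\[
(2\s_o+d_{ji})(\s_o+d_{ij})=2\s_o^2+2\s_od_{ij}+\s_od_{ji}+d_{ij}d_{ji}\le12\,\s_o\s_{o'} .
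\]
Hence $\varphi_j(s_i,\s_o)\le12A_\rho\le A_\rho^2$.
\end{proof}

\subparagraph*{Selecting the Rates}
To avoid a dependence on $n$ in case (b), we use the following special case of the column-sparse rounding theorem of Harris and Srinivasan.

\begin{proposition}[{\cite[bound (4)]{HS19}}]\label{P:round}
Consider a matrix with entries in $[0,1]$ and column sums at most $D$, where $D\ge2$.
Let its columns be partitioned into groups, each with a probability distribution.
Suppose that when one column is drawn from each group, every row has expected sum at most $2\log D$.
Then one column can be chosen from each group so that every row has sum $O(\log D)$.
\end{proposition}

\begin{lemma}\label{L:select}
One option of each fine link can be selected so that, for every selected $o$, the selected options in $N(o)$ have total load $O(1)$.
\end{lemma}
\begin{proof}
\emph{Case (a).}
Let the links select independently according to $\pi$, and condition on link $i$ selecting $o$.
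The selected load in $N(o)$ is a sum of independent variables with values in $[0,1/M]$.
Its mean is at most 4, by~(\ref{E:mean}) and Lemmas~\ref{L:clique} and~\ref{L:neighbors}.
By the Chernoff bound, it exceeds 24 with probability at most $2^{-24M}<1/n$.
A union bound over the links finishes this case.

\emph{Case (b).}
We cover each $N(o)$ by a few sets from a sparse family.
For each $u>0$, fix a maximal set $Z_u$ of senders at pairwise distance at least $u$.
Consider a rate $\rho$ and write $A=A_\rho$.
For an integer power $u$ of $A$ and a point $z\in Z_u$, the \emph{bundle} $F(\rho,u,z)$ consists of the options $(j,\rho)$ such that $l_j\ge u/A^4$ and $j$ has an endpoint within distance $3u$ of $z$.

Let $o$ be an option of link $i$, and put $\sigma=\s_o$.
Take the power $u$ of $A$ with $A^2\sigma\le u<A^3\sigma$, and a point $z\in Z_u$ within distance $u$ of $s_i$.
The bundle $F_\rho(o)=F(\rho,u,z)$ has two properties.
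\begin{itemize}
\item \emph{It contains every option $(j,\rho)\in N(o)$.}
Indeed, $l_j\ge\sigma/A\ge u/A^4$.
One endpoint of $j$ is at distance at least $l_j/2$ from $s_i$.
By Lemma~\ref{L:neighbors}, the other is within $2A^2\sigma\le2u$ of $s_i$, and hence within $3u$ of $z$.
\item \emph{All its members cover $(s_i,\sigma)$.}
A member $(j,\rho)$ has an endpoint within $4u$ of $s_i$, and $\sigma\le u$. So
$\varphi_j(s_i,\sigma)\le5u(5u+l_j)/(\sigma l_j)\le5A^3(5A^4+1)\le A^9$.
\end{itemize}
Write $y(F)=\sum_{o'\in F}y_{o'}$.
Bundles of different rates are disjoint, so Lemma~\ref{L:clique} gives
\begin{equation}\label{E:bundles}
\sum_\rho y(F_\rho(o))\le1 .
\end{equation}

Keep only the bundles that occur as some $F_\rho(o)$, each once.
For a given $\rho$, they involve $O(H)$ values of $u$.
For given $\rho$ and $u$, an option is in $O(1)$ bundles, as the metric is fading.
So each option is in at most $D$ bundles, for some $D$ with $2\le D=O(H)$.

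Give each option $o'$ the weight $Mp_{o'}\pi_{o'}\le1$.
Split each bundle $F$ greedily into parts of weight at most $2\log D$, all but one of which have weight at least $\log D$.
By~(\ref{E:mean}), there are at most $1+4My(F)/\log D$ parts.
Apply Prop.~\ref{P:round} with a row for each part and a column for each option, the columns being grouped by link.
The entry is $Mp_{o'}$ if $o'$ belongs to the part, and 0 otherwise.
The selected load in each part is $O(\log D/M)$, so that in a bundle $F$ is $O(y(F)+\log D/M)$.

There are at most $1+\log R$ rates.
By~(\ref{E:bundles}), the selected load in $N(o)$ is $O(1+(1+\log R)\log D/M)$, which is $O(1)$ since $M=C\log^2H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:upper}]
Process the options selected in Lemma~\ref{L:select} by non-increasing effective length.
Give $o$ the earliest $9p_o/\theta$ units of time, not necessarily consecutive, that have not been given to an adjacent option.
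The adjacent options processed earlier all belong to $N(o)$, so $o$ finishes by time $O(1)$.
At rate $\theta\rho/9$, the option $o=(i,\rho)$ sends $p_o\rho=w_i$ units.
By Lemma~\ref{L:feasible}, this is a valid 1-rate schedule for the fine links.
Append it to the schedule for the coarse links.
\end{proof}

\subparagraph*{Joint Routing and Scheduling}
The upper bounds carry over to the multiflow problem with rate control of~\cite[Sec.~6]{HT17}.
Given a flow and a schedule of length 1 that supports it, apply Thm.~\ref{T:upper} with the link flows as demands.
Then scale the new schedule to length 1, and the flow by the same factor.
The routes are unchanged, and the flow value drops by at most the factor in the theorem.

\section{Arbitrary Gains}\label{S:gains}

We now drop the geometry, and replace $1/d_{ij}^\alpha$ in~(\ref{E:sir}) with arbitrary gains $g_{ij}>0$.
Inequality~(\ref{E:pair}) becomes $\beta_i\beta_j\le g_{ii}g_{jj}/(g_{ij}g_{ji})$.

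\begin{theorem}\label{T:gains}
With arbitrary gains, the price of $q$ rates is $\Theta(1+\frac1q\log\min\{n,R\})$.
The lower bound holds for symmetric gains.
\end{theorem}

The upper bound is the usual bucketing.
Normalize a schedule and discard the options of load above 2, as in Sec.~\ref{S:upper}.
Links with $w_i\le R/n$ are served one at a time, in total time at most 1.
Every other link has all its loads in $(1/n,2]$, and so has $O(1+\log\min\{n,R\})$ options.
We keep the $q$ of largest share and stretch the schedule.
The rest of the section proves the lower bound.

\subparagraph*{The Construction}
Let $k\ge2$, and let $Q$ be a prime with $k^4\le Q\le2k^4$.
The \emph{points} are the elements of $\{0,\dots,k-1\}\times\mathbb F_Q$, and the \emph{lines} are the graphs of the $Q^2$ affine functions over $\mathbb F_Q$, restricted to these points.
Each line has $k$ points, each point is on $Q$ lines, and two lines share at most one point.

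There is a link for each line and each \emph{offset} $u\in\{0,\dots,k-1\}$, giving $n_0=kQ^2\le4k^9$ links.
Its \emph{rank} at the point $(x,y)$ of its line is $1+((x-u)\bmod k)$.
Every link has demand $R\sum_{h=1}^k1/h\ge R\ln k$.
We require $n_0\le n$ and $R\ge k(2\log n_0+1)$, which permits $k=\min\{n,R\}^{\Omega(1)}$ when $\min\{n,R\}$ is large.
Put $g_{ii}=1$, and for $i\ne j$,
\[
g_{ij}=\begin{cases}
2^{-R}/n_0&\text{if $i$ and $j$ have the same line,}\\
2^{-R/\min\{h,h'\}}/n_0&\text{if their lines cross at a point where their ranks are $h,h'$,}\\
2&\text{if their lines are disjoint.}
\end{cases}
\]
For each point, activate the links through it for one time unit, with unit power.
A link of rank $h$ receives interference at most $2^{-R/h}$, so it can use rate $R/h$.
This meets all demands, so $\OPT\le kQ$.

\begin{proof}[Proof of Theorem~\ref{T:gains}]
Consider a $q$-rate schedule of length $T$. We show that $T\ge kQ\ln k/(8q)$.

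The lines of the links in a slot intersect pairwise, by~(\ref{E:pair}).
Suppose they have no common point.
Then each point is on at most $k$ of them, since the lines through it meet a line that avoids it in distinct points.
Counting along one of the lines shows that there are at most $k^2$ lines, and so at most $k^3$ links.
We call all transmissions in such a slot \emph{exceptional}.

Assign every other slot to a common point of its lines.
Two of its links with the same rank $h$ at this point have distinct lines.
By~(\ref{E:pair}), both then have rate at most $1+2\log n_0+2R/h\le3R/h$.
Call a transmission of rank $h$ exceptional if its rate exceeds $3R/h$.
The slot has at most one such transmission per rank.
In all, exceptional transmissions carry at most $k^3RT$ units of data.

The time assigned to the points of a line is at most $T/Q$ on average.
So at least $Q^2/2$ lines are assigned time at most $2T/Q$.
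On each such line we choose an offset for which, for every $h\le k$, the points of rank at most $h$ are assigned time at most $2hT/(kQ)$.
It exists by the classical cycle lemma: subtract the mean from the $k$ times, and start just after a largest prefix sum.

Consider a link chosen in this way.
Apart from exceptional transmissions, it uses a rate $\rho$ only at points of rank at most $3R/\rho$.
It thereby sends at most $6RT/(kQ)$ units at each of its $q$ rates.
Among the chosen links, there is one whose exceptional transmissions carry at most $2k^3RT/Q^2\le2RT/(kQ)$ units.
For this link, $R\ln k\le(6q+2)RT/(kQ)$, as required.
\end{proof}

\appendix

\section{Omitted Proofs: The Proof of Lemma~\ref{L:feasible}}\label{A:feasible}

We use Kesselheim's sufficient condition, which holds in every metric space.
The original sums only over the links that precede $i$ in order of $e_j$, so the form below is weaker.
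Let $\delta_{ij}=\min\{d_{ij},d_{ji}\}$.

\begin{proposition}[{\cite[Thm.~1]{K12}}]\label{P:kess}
There is a constant $\kappa=\kappa(\alpha)>0$ with the following property.
Let $S$ be a set of links with thresholds $\beta_i\ge1$, and put $e_i=\beta_i^{1/\alpha}l_i$ and
\[
W_{ij}=\left(\frac{e_ie_j}{d_{ij}d_{ji}}\right)^\alpha+2\left(\frac{\min\{e_i,e_j\}}{\delta_{ij}}\right)^\alpha .
\]
If $\sum_{j\in S\setminus\{i\}}W_{ij}\le\kappa$ for every $i\in S$, then some power assignment gives every $i\in S$ an SIR of at least $\beta_i$.
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{L:feasible}]
Index the options by their links, writing $\rho_i$, $A_i$ and $\s_i=A_il_i$.
The new rate $\theta\rho_i/9$ is at least 1, as $C$ is large.
Its threshold is $2^{\theta\rho_i/9}-1\le(2^{\rho_i}-1)^{\theta/9}=A_i^{\theta\alpha}$.
It thus suffices to verify the condition of Prop.~\ref{P:kess} with $e_i=A_i^{\theta}l_i$.
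Put $\epsilon=(2^M-1)^{-1/18}$.
Since $\theta\le1/2$, we have $(e_i/\s_i)^\alpha=A_i^{-(1-\theta)\alpha}\le\epsilon$.

Non-adjacency means $d_{ij}d_{ji}\ge\s_i\s_j$. We claim that it implies
\begin{equation}\label{E:sep}
\delta_{ij}\ge\min\{\s_i,\s_j\}/3\qquad\text{and}\qquad\max\{d_{ij},d_{ji}\}\ge l_i/4 .
\end{equation}
The first bound follows from $d_{ij}d_{ji}\le\delta_{ij}(\delta_{ij}+2\max\{\s_i,\s_j\})$.
The second follows from $l_i\le d_{ij}+l_j+d_{ji}$ if $l_j\le l_i/2$, and from $d_{ij}d_{ji}\ge l_il_j$ otherwise.
Consequently,
\begin{equation}\label{E:weight}
W_{ij}\le\epsilon A_i^{-(1-\theta)\alpha}\min\left\{1,\frac{4A_i\s_j}{\delta_{ij}}\right\}^\alpha
+2\epsilon\min\left\{3,\frac{\s_j}{\delta_{ij}}\right\}^\alpha .
\end{equation}

In case (a), this gives $\sum_jW_{ij}=O(\epsilon n)$, which is at most $\kappa$ for $M=C\log n$.

In case (b), fix $i$ and split the other links into $O(H)$ classes of the form $\{j:\sigma\le\s_j<2\sigma\}$.
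For distinct $j,k$ in a class, (\ref{E:sep}) and $A_k\ge12$ give $d(s_j,s_k)\ge d_{jk}-l_k\ge\sigma/3-\sigma/6=\sigma/6$.
The same holds for the receivers.
Since $\delta_{ij}$ is either $d(s_j,r_i)$ or $d(r_j,s_i)$, and the metric is fading, the class has $O(b^m)$ links with $\delta_{ij}\le b\sigma$, for every $b\ge1$.
Summing over dyadic ranges of $\delta_{ij}$ and using $\alpha>m$, we get
\[
\sum_{j\text{ in the class}}\min\{1,b\sigma/\delta_{ij}\}^\alpha=O\Big(\sum_{t\ge0}(2^tb)^m2^{-t\alpha}\Big)=O(b^m).
\]
Apply this with $b=8A_i$ to the first term of~(\ref{E:weight}), and with $b=1$ to the second.
As $(1-\theta)\alpha\ge m$, each class contributes $O(\epsilon)$.
Hence $\sum_jW_{ij}=O(\epsilon H)$, which is at most $\kappa$ for $M=C\log^2H$.
\end{proof}

\end{document}
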